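\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Breakdown of equivariant estimators built from finitely many U-statistics}
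\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study whether closed-form estimators, such as the fractional pairwise log-difference estimators of the Weibull parameters, can be made robust. We consider all estimators that depend on the sample through $J$ U-statistics of degree at most $m$, where each kernel may depend in any way on the sample size and on the statistics computed before it.
For kernels that are continuous in the observations, we prove that every equivariant estimator of this kind is broken down, at every sample, by a number of outliers that depends only on $J$ and $m$. Its breakdown point is therefore $O(1/n)$. For arbitrary measurable kernels, we show that the corresponding equivariant functionals have breakdown point zero.
Finally, we consider kernels that are fixed in advance, definable in an o-minimal structure and locally bounded away from ties. In this case $mJ$ outliers suffice at every sample without ties, even if incomplete U-statistics are allowed, and this bound is attained in that class.
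\end{abstract}

%------------------------------------------------
\section{Introduction}
%------------------------------------------------

Lifetime data are commonly described by the two-parameter Weibull distribution. Its maximum likelihood estimator has to be computed iteratively and is sensitive to outliers. For these reasons, there has long been interest in estimators that are both explicit and robust.

Many explicit estimators are functions of a few U-statistics. Examples are the logarithmic-moment estimator \citep{Menon1963}, the L-moment estimators \citep{Hosking1990}, and the estimator of \citet{Sadani2019}. One Newton step, which needs a few more averages, makes an explicit root-$n$ consistent estimator efficient \citep{Kim2024}. Recently, \citet{Vila2026a} introduced the fractional pairwise log-difference (FPLD) estimators, based on the mean of $|\log(X_i)-\log(X_j)|^r$; see \citet{Vila2026b} for the Fr\'echet model. Their simulations indicate that a small order $r$ gives some protection against contamination.

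The usual global measure of robustness is the breakdown point \citep{Hampel1971,Donoho1983}. Explicit Weibull estimators with a high breakdown point were given by \citet{Boudt2011}. All of them use order statistics. One is based on the statistic $Q_n$ of \citet{Rousseeuw1993}, a quantile of the same pairwise differences that the FPLD estimators average. Finitely many M-estimation steps can preserve the breakdown point of a robust starting value \citep{Rousseeuw1994}, but that starting value has to be supplied. Estimators of moment type can have bounded influence functions \citep[see, for example,][]{Labouriau2026}, which is a local property.

A single outlier can drive an FPLD shape estimate to zero. This leaves open whether the method can be repaired. One could use other kernels, combine several orders, replace pairs by triples, choose the tuning parameters from the data, or add reweighting steps. The general bounds of \citet{Davies2005} use equivariance alone and allow a breakdown point of $1/2$. Counting bits does not settle the question either, since each statistic is an exact real number. The closest results known to us concern neural networks on sets. \citet{Wagstaff2022} and \citet{Syed2026} give lower bounds on the number of sums, or U-statistics, with fixed kernels that are needed to approximate or represent \emph{all} continuous symmetric functions. Such bounds do not exclude that \emph{some} robust estimator is a function of very few statistics.

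The aim of this paper is to show that no repair of this kind gives a positive breakdown point, under the conditions below. We obtain three results for equivariant estimators built from $J$ U-statistics of degree at most $m$.

First, if the kernels are continuous in the observations, then $b(J,m)$ outliers cause breakdown at every sample of every size (Theorem~\ref{thm:main}). Each kernel may be chosen after the earlier statistics have been seen. No regularity is required of this choice or of the final formula.
Second, at the population level the breakdown point is zero for arbitrary measurable kernels (Theorem~\ref{thm:population}). This includes hard trimming rules.
Third, suppose that the kernels are fixed in advance, are tame in the sense of o-minimality, and are locally bounded away from ties. Then, at samples without ties, the number of outliers needed is at most the sum of the degrees (Theorem~\ref{thm:single}). This result also covers incomplete U-statistics, and in that class the bound $mJ$ is attained (Proposition~\ref{prop:sharp}).

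The main difficulty appears already for pairs. An average is linear in the empirical distribution, so its level sets are convex. A pairwise statistic is quadratic, its level sets can be curved, and a later kernel can be tailored to the level set that was observed. We handle this by bounding algebraic degrees, which do not depend on the number of support points.

The rest of the paper proceeds as follows. Section~\ref{sec:model} describes the class of estimators. Section~\ref{sec:levels} studies level sets of adaptively chosen polynomials. Section~\ref{sec:multi} proves the results for multistage estimators, and Section~\ref{sec:single} derives the sharp bound for a single stage. Section~\ref{sec:conclusion} contains concluding remarks.

%------------------------------------------------
\section{Model and explicit estimators}
\label{sec:model}
%------------------------------------------------

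Let $X_1,\ldots,X_n$ be positive lifetimes, and write $x_i=\log(X_i)$ and $\bx=(x_1,\ldots,x_n)$. Under the Weibull model with shape $k$ and scale $\lambda$, the $x_i$ follow a location-scale family with location $\log(\lambda)$ and scale $1/k$. We call a real statistic $T$ \emph{equivariant} if it satisfies one of the identities
\begin{equation}\label{eq:equivariance}
T(\bx+t)=T(\bx)+t\quad (t\in\R),
\qquad
T(c\bx+t)=T(\bx)-\log(c)\quad (c>0,\ t\in\R).
\end{equation}
The first is the natural requirement on $\log(\widehat\lambda)$, and the second on $\log(\widehat k)$. The Weibull density is not used in the breakdown theorems, which apply to any location-scale model.

Let $\cN_b(\ba)$ be the set of samples that differ from $\ba\in\R^n$ in at most $b$ entries. We say that $T$ \emph{resists $b$ outliers at $\ba$} if it is defined and bounded on $\cN_b(\ba)$. Otherwise, $b$ outliers \emph{break it down} at $\ba$. The least such $b$, divided by $n$, is the finite-sample breakdown point.

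For $n\geqslant m$ and a kernel $h:\R^m\to\R$, let
\[
U_n(h;\bx)\coloneqq\frac{(n-m)!}{n!}\sum_{i_1,\ldots,i_m\ \text{distinct}}h(x_{i_1},\ldots,x_{i_m}).
\]
This includes all U-statistics of lower degree, in particular sample means.

\begin{definition}
A \emph{$(J,m)$-scheme} assigns a kernel $h_j(\,\cdot\,;y_1,\ldots,y_{j-1}):\R^m\to\R$ to every $j\leqslant J$ and every $(y_1,\ldots,y_{j-1})\in\R^{j-1}$. The \emph{transcript} $\by(\bx)=(y_1,\ldots,y_J)$ of a sample is given recursively by
\begin{equation}\label{eq:transcript}
y_j=U_n\big(h_j(\,\cdot\,;y_1,\ldots,y_{j-1});\bx\big),\qquad j=1,\ldots,J.
\end{equation}
The scheme is \emph{continuous} if each of its kernels is continuous on $\R^m$. An estimator is \emph{built from} the scheme if it has the form $T(\bx)=g(\by(\bx))$.
\end{definition}

The function $g$ and the dependence of the kernels on $y_1,\ldots,y_{j-1}$ are arbitrary. Both may change with $n$.

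\begin{example}
For $r>0$, let $U_{n,r}$ be the U-statistic with kernel $|x_1-x_2|^r$. The FPLD shape estimator is $\widehat k_r=(c_r/U_{n,r})^{1/r}$, where $c_r$ is the $r$th absolute moment of the standard logistic distribution. The associated scale estimators are functions of $U_{n,r}$, $U_{n,1}$ and the mean of $\bx$. Both are equivariant and are built from a continuous $(3,2)$-scheme.

If $r$ is selected from a fixed number of preliminary pairwise statistics with continuous kernels, only $J$ changes. The same holds if we add a fixed number of Newton steps for the likelihood, or of reweighting steps with continuous weights.
\end{example}

\begin{lemma}\label{lem:equivariance}
Let $\by$ be a function of the sample. Suppose that among any $N$ samples $\ba^1,\ldots,\ba^N$ there are two for which the sets $\by(\cN_b(\ba^\nu))$ intersect. Then $b$ outliers break down every equivariant estimator $T=g\circ\by$ at every sample.
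\end{lemma}
\begin{proof}
Suppose that $|T|\leqslant K$ on $\cN_b(\ba)$. By \eqref{eq:equivariance}, there are affine images $\ba^\nu$ of $\ba$ such that $|T-(2K+1)\nu|\leqslant K$ on $\cN_b(\ba^\nu)$. The sets $\by(\cN_b(\ba^\nu))$ are then pairwise disjoint, a contradiction.
\end{proof}

This use of the group is standard \citep{Davies2005}. The work lies in verifying the hypothesis with $b$ independent of $n$.

%------------------------------------------------
\section{Level sets of adaptively chosen polynomials}
\label{sec:levels}
%------------------------------------------------

A U-statistic is a polynomial in the multiplicities of the observed values. In this section, the multiplicities are allowed to be real or complex. We return to integers in Section~\ref{sec:multi}.

Let $V$ be a set, and let $\cL$ be the complex space $\ell^1(V)$, with unit vectors $e_v$ and open balls $B(z,\rho)$. The spaces $\CC^p$ also carry the $\ell^1$ norm. A \emph{polynomial} on $\cL$ is a sum of bounded multilinear forms of order at most $m$, evaluated on the diagonal, that is real on real vectors. Throughout, we put
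\[
\Delta\coloneqq m^J .
\]
None of the constants below depends on $V$ or on the coefficients of the polynomials. We use three classical facts.

\begin{itemize}
\item[(F1)] If an algebraic subset of $\CC^p$ is defined by at most $J$ equations of degree at most $m$, then the degrees of its irreducible components sum to at most $\Delta$. In particular, it has at most $\Delta$ isolated points. The closure of a linear image of an irreducible variety has degree at most that of the variety \citep{Heintz1983}.

\item[(F2)] If $\varphi$ is holomorphic in the unit disc and takes each value at no more than $\Delta$ points, then $|\varphi(1/2)|\leqslant C_\Delta\max_{0\leqslant i\leqslant\Delta}|\varphi^{(i)}(0)|$. This is Cartwright's theorem \citep[Chapter~2]{Hayman1994}.

\item[(F3)] If $G$ is a rational function that is bounded on $\R$, with poles $\alpha_l-{\rm i}\beta_l$, $\beta_l>0$, listed with multiplicity, then \citep{Borwein1996}
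\[
|G'(\tau)|\leqslant \sup_{\R}|G|\,\sum_l\frac{2\beta_l}{(\tau-\alpha_l)^2+\beta_l^2},\qquad \tau\in\R .
\]
\end{itemize}

The use of valency to control algebraic functions, as in (F1) and (F2), follows \citet{Roytwarf1997}.

\begin{definition}\label{def:chart}
Let $\cX\subset\cL$, let $z\in\cX$ have nonnegative real coordinates, and let $A\geqslant1$. An \emph{$A$-chart of $\cX$ at $z$}, of \emph{rank} $p\geqslant0$, consists of points $v_1,\ldots,v_p\in V$ and a holomorphic map $s:B(z,1/A)\to\CC^p$, real on real vectors, such that, with $Et\coloneqq\sum_{l}t_le_{v_l}$,
\[
\cX\cap B(z,1/A)=\{s=0\},\qquad Ds\,E={\rm Id},\qquad \|Ds\|\leqslant A,\qquad z(v_l)\geqslant 1/A\quad(l\leqslant p).
\]
\end{definition}

An $A$-chart restricts to an $A'$-chart for every $A'\geqslant A$. Moreover,
\begin{equation}\label{eq:shift}
s(u+Et)=s(u)+t\qquad\text{whenever } u,\ u+Et\in B(z,1/A).
\end{equation}
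Thus any small perturbation of $z$ can be brought back to $\cX$ by adjusting the masses at $v_1,\ldots,v_p$.

%------------------------------------------------
\subsection{Adding one equation}
%------------------------------------------------

\begin{lemma}\label{lem:local}
Let $\cX$ be defined by $j<J$ polynomial equations, and suppose that it has an $A$-chart of rank $p\leqslant j$ at $z$. Let $f$ be a polynomial. There are a constant $A'\geqslant A$ depending only on $(A,J,m)$, a real point $z'\in\cX$ with $\|z'-z\|\leqslant1/(2A)$, and a compact interval $I$, possibly a single point, with the following properties.
\begin{enumerate}
\item[{\rm(i)}] $f(u)\in I$ for every real $u\in\cX\cap B(z',1/A')$.
\item[{\rm(ii)}] For every $\tau\in I$, the set $\cX\cap\{f=\tau\}$ has an $A'$-chart of rank at most $p+1$ at a point $z''$. Here $\|z''-z\|\leqslant1/A$, and $z''-z$ has at most $J+\Delta$ nonzero coordinates.
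\end{enumerate}
\end{lemma}
\begin{proof}
All constants in this proof are positive and depend only on $(A,J,m)$. Put $\rho=1/\{4A(1+A)\}$, and define on $B(z,4\rho)$
\[
\pi(u)\coloneqq u-Es(u),\qquad \Phi\coloneqq f\circ\pi .
\]
We have $\|\pi(u)-z\|\leqslant(1+A)\|u-z\|<1/A$. By \eqref{eq:shift}, $\pi$ takes its values in $\cX$, fixes the points of $\cX$, and is constant in the directions of $E$. Hence $\Phi$ is bounded and holomorphic, $\Phi=f$ on $\cX\cap B(z,4\rho)$, and $D\Phi\,E=0$.

If $\Phi$ is constant, take $z'=z''=z$ and $I=\{f(z)\}$, and restrict the given chart to $B(z,4\rho)$. Otherwise, after a real affine change of $f$, we may assume that
\[
\Phi(z)=0,\qquad \sup_{B(z,2\rho)}|\Phi|=1 .
\]

We first find a coordinate direction in which $\Phi$ has a large derivative. Choose $u$ with $\|u\|<1$ and $|\Phi(z+2\rho u)|\geqslant1/2$, and let $\varphi(\zeta)=\Phi(z+4\rho\zeta u)$ for $|\zeta|<1$. This function is not constant. For $\tau\in\CC$, consider the system
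\begin{equation}\label{eq:system}
z+4\rho\zeta u-E\sigma\in\cX,\qquad f(z+4\rho\zeta u-E\sigma)=\tau,
\end{equation}
in the unknowns $(\zeta,\sigma)\in\CC^{1+p}$. If $\varphi(\zeta_0)=\tau$, then $(\zeta_0,s(z+4\rho\zeta_0u))$ is a solution. Near it, \eqref{eq:system} is equivalent to $\sigma=s(z+4\rho\zeta u)$ and $\varphi(\zeta)=\tau$, so the solution is isolated. By (F1), $\varphi$ takes each value at no more than $\Delta$ points.

By (F2), $|D^i\Phi(z)[u,\ldots,u]|\geqslant 2c_0$ for some $1\leqslant i\leqslant\Delta$. Expanding $u\in\ell^1(V)$ in unit vectors, we find $w_1,\ldots,w_i\in V$, not necessarily distinct, with
\[
|D^i\Phi(z)[e_{w_1},\ldots,e_{w_i}]|\geqslant c_0 .
\]
The function $\psi(t)=\Phi(z+\sum_lt_le_{w_l})$ is holomorphic and bounded by $1$ on $\{t\in\CC^i:\|t\|<2\rho\}$, and $|\partial_1\cdots\partial_i\psi(0)|\geqslant c_0$. By Montel's theorem, the functions with these properties form a compact family. Put $\eta=\rho/\{8\Delta(1+A)\}$. For no member of the family does $\partial_1\psi$ vanish on the whole real cube $[\eta,2\eta]^i$. Consequently, $|\partial_1\psi(t)|\geqslant c_1$ at some point $t$ of this cube. Set
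\[
z'\coloneqq\pi\Big(z+\sum_lt_le_{w_l}\Big),\qquad e\coloneqq e_{w_1}.
\]
Then $z'\in\cX$ is real and $\|z'-z\|\leqslant\rho/4$. Since $\Phi$ is constant in the directions of $E$, we have $|D\Phi(z')e|\geqslant c_1$. In particular, $w_1\notin\{v_1,\ldots,v_p\}$, and
\begin{equation}\label{eq:masses}
z'\geqslant0,\qquad z'(w_1)\geqslant\eta,\qquad z'(v_l)\geqslant 1/(2A)\quad(l\leqslant p).
\end{equation}

We now construct the new chart. By Cauchy's estimates, $D\Phi$ and $D^2\Phi$ are bounded by a constant on $B(z,\rho)$. Hence there are constants $\kappa'\leqslant\kappa\leqslant\rho/4$ such that, for $\|u-z'\|<\kappa'$ and real $\tau$ with $|\tau-\Phi(z')|<\kappa'$, the map
\[
\theta\longmapsto\theta+\frac{\Phi(u-\theta e)-\tau}{D\Phi(z')e}
\]
is a contraction of the disc $|\theta|\leqslant\kappa$ with ratio $1/2$. Its fixed point $\theta(u)$ is the only solution of $\Phi(u-\theta e)=\tau$ in this disc. It is holomorphic in $u$, real for real $u$, and satisfies
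\[
|\theta(z')|\leqslant C|\tau-\Phi(z')|,\qquad
D\theta(u)=\frac{D\Phi(u-\theta(u)e)}{D\Phi(u-\theta(u)e)e}.
\]
Thus $D\theta\,e=1$, $D\theta\,E=0$ and $\|D\theta\|\leqslant C$. Define
\[
s'(u)\coloneqq\big(s(u-\theta(u)e),\,\theta(u)\big),\qquad E'(t,t_{p+1})\coloneqq Et+t_{p+1}e .
\]
On $B(z',\kappa')$ we have $Ds'\,E'={\rm Id}$ and $\|Ds'\|\leqslant C$. Also, $s'(u)=0$ if and only if $u\in\cX$ and $f(u)=\tau$.

Finally, let $I=[\Phi(z')-\kappa'',\Phi(z')+\kappa'']$ for a small constant $\kappa''<\kappa'$. For $\tau\in I$, put $z''=z'-E's'(z')$, so that $\|z''-z'\|\leqslant C\kappa''$. We choose $\kappa''$ so that this bound is at most $\min\{\kappa',\eta\}/2$. Then $s'(z'')=0$ and $z''\geqslant0$, and the lower bounds in \eqref{eq:masses} hold for $z''$ after halving. The vector $z''-z$ is supported on the points $v_l$ and $w_l$. This proves (ii) for a large constant $A'$. Since $D\Phi$ is bounded, (i) also holds once $A'$ is large enough.
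\end{proof}

%------------------------------------------------
\subsection{Choice of a common value}
%------------------------------------------------

Lemma~\ref{lem:local} gives an interval of admissible values at each chart, with no control on its length. We need many of these intervals to overlap. Call two compact intervals \emph{$K$-close} if
\[
\dist(I,I')\leqslant K\min\{|I|,|I'|\},
\]
where $|I|$ is the length of $I$.

\begin{lemma}\label{lem:intervals}
Let $P(u,\tau)$ be a nonzero real polynomial of degree at most $\Delta$ on $\R^{\Delta+1}\times\R$. Let $O_0,\ldots,O_\Delta\subset\R^{\Delta+1}$ be balls of radius $\delta\leqslant1$ with centers of norm at most $1$, and let $I_0,\ldots,I_\Delta$ be compact intervals. Suppose that $P(u,\cdot)$ has a zero in $I_\nu$ for every $u\in O_\nu$. Then two of the intervals are $K$-close, where $K$ depends only on $(\Delta,\delta)$.
\end{lemma}
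\begin{proof}
Write $P(u,\tau)=\sum_\omega P_\omega(\tau)u^\omega$, a sum over multi-indices. For real $\tau$, we can factor
\[
\sum_\omega P_\omega(\tau)^2=|H(\tau)|^2,\qquad H(\tau)=H_0\prod_l(\tau-\alpha_l+{\rm i}\beta_l),\qquad\beta_l\geqslant0,
\]
with at most $\Delta$ factors. We claim that, for each $\nu$, there is an index $l$ such that
\begin{equation}\label{eq:root}
\dist(\alpha_l,I_\nu)\leqslant C\beta_l,\qquad \beta_l\leqslant C|I_\nu| .
\end{equation}

This is clear if $I_\nu$ contains a zero of $H$. Otherwise, fix $\tau_0\in I_\nu$. The coefficient vector of $P(\cdot,\tau_0)/H(\tau_0)$ has Euclidean norm one. By compactness, this polynomial has modulus at least $c=c(\Delta,\delta)>0$ at some $u\in O_\nu$. For this $u$, the rational function $G(\tau)=P(u,\tau)/H(\tau)$ is bounded on $\R$ by a constant, by the Cauchy--Schwarz inequality. Moreover, $|G(\tau_0)|\geqslant c$ and $G$ vanishes somewhere in $I_\nu$. By (F3), there is an $l$ with $\beta_l>0$ and
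\[
\int_{I_\nu}\frac{\beta_l}{(\tau-\alpha_l)^2+\beta_l^2}\,{\rm d}\tau\geqslant c' .
\]
The integral is at most $|I_\nu|/\beta_l$, and it is also at most $\beta_l/\dist(\alpha_l,I_\nu)$. This proves \eqref{eq:root}.

Two of the $\Delta+1$ intervals have the same index $l$. By \eqref{eq:root}, they are $2C^2$-close.
\end{proof}

\begin{lemma}\label{lem:close}
Let $\cX$ and $f$ be as in Lemma~\ref{lem:local}. Suppose that $\cX$ has $A$-charts of the same rank $p\leqslant j$ at points $z_0,\ldots,z_\Delta$ of norm at most $R$. Then two of the intervals $I_0,\ldots,I_\Delta$ given by Lemma~\ref{lem:local} are $K$-close, where $K$ depends only on $(A,J,m,R)$.
\end{lemma}
\begin{proof}
Constants may now depend on $R$. Let $s_\nu,E_\nu,z'_\nu$ be the objects attached to $z_\nu$, and let $u^0,\ldots,u^\Delta$ be the unit vectors of $\R^{\Delta+1}$.

We first find correction directions that work for all the charts. The polynomial
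\[
t\longmapsto\det\Big(Ds_\nu(z'_\nu)\sum_{i=0}^\Delta t_iE_i\Big)
\]
has degree at most $J$, is bounded by a constant on $[0,1]^{\Delta+1}$, and equals $1$ at $t=u^\nu$. The polynomials with these properties form a compact set that does not contain zero. Hence the product over $\nu$ has modulus at least a positive constant at some $t\in[0,1]^{\Delta+1}$. With $E=\sum_it_iE_i$, all the matrices $Ds_\nu(z'_\nu)E$ then have inverses bounded by a constant. If $p=0$, this step is empty.

For $(u,\sigma)\in\CC^{\Delta+1}\times\CC^p$, put
\[
Z(u,\sigma)\coloneqq\sum_{i=0}^\Delta u_iz'_i+E\sigma .
\]
The map $s_\nu\circ Z$ is holomorphic and bounded by $1$ on a ball of constant radius about $(u^\nu,0)$, and it vanishes at that point. We apply Cauchy's estimates and the implicit function theorem, as in the proof of Lemma~\ref{lem:local}. They give a constant $\delta\in(0,1]$ and holomorphic maps $\sigma_\nu$ on $\{\|u-u^\nu\|<\delta\}$, real for real $u$, such that $\sigma_\nu(u^\nu)=0$ and
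\[
Z(u,\sigma_\nu(u))\in\cX\cap B(z'_\nu,1/A').
\]
By Lemma~\ref{lem:local}(i), $f_\nu(u)\coloneqq f(Z(u,\sigma_\nu(u)))$ belongs to $I_\nu$ for real $u$.

Consider the algebraic set
\[
\{(u,\sigma,\tau):Z(u,\sigma)\in\cX,\ f(Z(u,\sigma))=\tau\},
\]
which is defined by at most $J$ equations of degree at most $m$. Near $(u^\nu,0,f(z'_\nu))$, it coincides with the graph of $(\sigma_\nu,f_\nu)$. Each of these graphs therefore lies in an irreducible component of dimension $\Delta+1$. The closures of the projections of these components to the variables $(u,\tau)$ are hypersurfaces. By (F1), their union has degree at most $\Delta$.

Thus there is a nonzero polynomial $P$ of degree at most $\Delta$ such that $P(u,f_\nu(u))=0$ for every $\nu$. We apply Lemma~\ref{lem:intervals} to its real or imaginary part, choosing one that is nonzero.
\end{proof}

We can now treat $J$ equations. Suppose that a polynomial $f_j(\,\cdot\,;y_1,\ldots,y_{j-1})$ on $\cL$ is given for each $j\leqslant J$ and each $(y_1,\ldots,y_{j-1})\in\R^{j-1}$. Write
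\[
\cX(y_1,\ldots,y_j)\coloneqq\{z\in\cL: f_i(z;y_1,\ldots,y_{i-1})=y_i\ \text{for all } i\leqslant j\}.
\]

\begin{proposition}\label{prop:charts}
There is a constant $A=A(J,m)\geqslant2$ and, for every $R>0$, an integer $N=N(J,m,R)$ with the following property. For any such system of polynomials and any nonnegative $z_1,\ldots,z_N\in\cL$ of norm at most $R$, there is $\by\in\R^J$ such that, for at least two indices $\nu$, the set $\cX(\by)$ has an $A$-chart of rank at most $J$ at a point $z^*_\nu$. Moreover, $\|z^*_\nu-z_\nu\|\leqslant1/2$, and $z^*_\nu-z_\nu$ has at most $J(J+\Delta)$ nonzero coordinates.
\end{proposition}
\begin{proof}
Let $A_0=2J$, and let $A_{j+1}$ be the constant $A'$ that Lemma~\ref{lem:local} associates with $A_j$. We choose $y_1,\ldots,y_J$ in turn. After $j$ steps, we keep a set $\Gamma_j$ of indices and, for each of them, an $A_j$-chart of $\cX(y_1,\ldots,y_j)$ of rank at most $j$. Initially, $\Gamma_0=\{1,\ldots,N\}$, and $\cL$ has a chart of rank zero at each $z_\nu$.

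Let $j<J$. At least $|\Gamma_j|/J$ of the charts have the same rank. For these, apply Lemma~\ref{lem:local} to $f=f_{j+1}(\,\cdot\,;y_1,\ldots,y_j)$, and let $K$ be the constant of Lemma~\ref{lem:close} for the norm bound $R+1$. Go through the intervals in order of increasing length, and select an interval if it is not $K$-close to one already selected. By Lemma~\ref{lem:close}, at most $\Delta$ are selected. Hence some selected interval $I$ is $K$-close to at least $|\Gamma_j|/(J\Delta)$ intervals of length at least $|I|$, counting itself.

If $|I|=0$, all these intervals contain $I$. Otherwise, each has a subinterval of length $|I|$ inside the interval of length $(2K+3)|I|$ concentric with $I$. In both cases, some point $y_{j+1}$ belongs to at least
\[
\frac{|\Gamma_j|}{J\Delta(2K+3)}
\]
intervals. Their indices form $\Gamma_{j+1}$, and Lemma~\ref{lem:local}(ii) gives the new charts.

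Each step moves a center by at most $1/(2J)$, so the norm bound $R+1$ remains valid. It also changes at most $J+\Delta$ coordinates. For $N$ large in terms of $(J,m,R)$, we have $|\Gamma_J|\geqslant2$. The constant $A=A_J$ does not depend on $R$.
\end{proof}

%------------------------------------------------
\section{Breakdown of multistage estimators}
\label{sec:multi}
%------------------------------------------------

\subsection{Finite samples}

The constant $A$ in Proposition~\ref{prop:charts} does not depend on $R$. This allows us to round real masses to integers with a number of outliers independent of $n$. The rounding uses a fixed point argument, a device familiar from the construction of equal-weight quadrature rules \citep[see, for example,][]{Kane2015}.

\begin{theorem}\label{thm:main}
For all $J,m\geqslant1$, there is an integer $b=b(J,m)$ such that the following hold for every $n\geqslant m$ and every continuous $(J,m)$-scheme.
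\begin{enumerate}
\item[{\rm(i)}] There is $N$, depending only on $(J,m,n)$, such that among any $N$ samples of size $n$, two can be given the same transcript by replacing at most $b$ entries of each.
\item[{\rm(ii)}] Every equivariant estimator built from the scheme is broken down by $b$ outliers at every sample. In particular, its breakdown point is at most $b(J,m)/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:equivariance}, it suffices to prove (i). Let $A$ be as in Proposition~\ref{prop:charts}. Choose an integer $b_0$, depending only on $(J,m)$, so large that
\begin{equation}\label{eq:theta}
\vartheta\coloneqq\frac{2J(J+\Delta+1)}{b_0}\qquad\text{satisfies}\qquad(1+3A)\vartheta<\frac1A .
\end{equation}
Put $b=2b_0$. The case $n\leqslant b$ is trivial, so let $n>b$. Take $N$ from Proposition~\ref{prop:charts} with $R=n$, and let $\ba^1,\ldots,\ba^N$ be samples with entries in $[-L,L]$.

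We first express the scheme by polynomials. Let $V=[-L,L]\setminus\{0\}$, and use the convention $e_0=0$. To $z\in\cL$ we attach the measure of total mass $n$
\[
\mu_z\coloneqq n\delta_0+b_0\sum_{v\in V}z(v)(\delta_v-\delta_0).
\]
Let $\mu=\sum_i\delta_{x_i}$ be the counting measure of a sample. By inclusion--exclusion over coinciding indices, $U_n(h;\bx)$ is a fixed linear combination of integrals $\int\widetilde h\,{\rm d}\mu^{\otimes i}$, $i\leqslant m$, where $\widetilde h$ is obtained from $h$ by identifying arguments. The functions $\widetilde h$ are continuous, and hence bounded on $[-L,L]^i$. Substituting $\mu_z$ for $\mu$ turns each kernel of the scheme into a polynomial $f_j(z;y_1,\ldots,y_{j-1})$ on $\cL$. If $z\in\cX(\by)$ and $\mu_z$ is the counting measure of a sample, then that sample has transcript $\by$.

Apply Proposition~\ref{prop:charts} to the points
\[
z_\nu\coloneqq\frac1{b_0}\sum_{i>b_0}e_{a_i^\nu}.
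\]
The measure $\mu_{z_\nu}$ represents $\ba^\nu$ with its first $b_0$ entries replaced by zero. We obtain a vector $\by$ and two indices. Fix one of them, and let $(s,E)$ be the chart at $z^*=z^*_\nu$, of rank $p$. It remains to find a sample in $\cN_b(\ba^\nu)$ with transcript $\by$.

Let $W$ consist of $v_1,\ldots,v_p$ and the support of $z^*-z_\nu$. It has at most $J(J+\Delta+1)$ elements. For $t\in\R^p$ with $\|t\|\leqslant A\vartheta$, the vector $b_0(z^*+Et)$ is nonnegative, by \eqref{eq:theta} and Definition~\ref{def:chart}. It is finitely supported and has integer coordinates outside $W$. For each $v\in W$, replace its term $\alpha e_v$ by
\[
\lfloor\alpha\rfloor e_v+e_{(\alpha-\lfloor\alpha\rfloor)v},
\]
and call the result $b_0z(t)$. In other words, the fractional mass at $v$ is replaced by one whole observation placed between $0$ and $v$. The vector $b_0z(t)$ has nonnegative integer coordinates, and $\|z(t)-z^*-Et\|\leqslant\vartheta$. Since $s(z^*+Et)=t$,
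\begin{equation}\label{eq:rounding}
\|z(t)-z^*\|\leqslant(1+A)\vartheta,\qquad \|s(z(t))-t\|\leqslant A\vartheta .
\end{equation}

The map $t\mapsto z(t)$ need not be continuous in norm, but $t\mapsto\mu_{z(t)}$ is weakly continuous. Indeed, when $\alpha$ passes through an integer, one moving atom reaches $v$ and the next one leaves $0$. The kernels are continuous and $\by$ is fixed. Therefore the set
\[
\big\{(t,\sigma)\in\R^p\times\R^p:\ \|t\|\leqslant A\vartheta,\ \|\sigma\|\leqslant2A\vartheta,\ z(t)-E\sigma\in\cX(\by)\big\}
\]
is compact. By \eqref{eq:theta} and \eqref{eq:rounding}, all the points $z(t)-E\sigma$ considered here lie in $B(z^*,1/A)$, and $\|s(z(t))\|\leqslant2A\vartheta$. By \eqref{eq:shift}, the set above is thus the graph of $t\mapsto s(z(t))$. This map is consequently continuous.

By \eqref{eq:rounding}, the map $t\mapsto t-s(z(t))$ sends the ball $\|t\|\leqslant A\vartheta$ into itself. Brouwer's theorem gives a $t$ with $s(z(t))=0$, that is, $z(t)\in\cX(\by)$. If $p=0$, this holds directly.

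Finally, $\|z(t)-z_\nu\|\leqslant1/2+1/A\leqslant1$. Hence $b_0z(t)$ has total mass at most $n$, and $\mu_{z(t)}$ is the counting measure of a sample of size $n$. Up to order, this sample differs in at most $b_0$ entries from the one represented by $\mu_{z_\nu}$, and so in at most $2b_0=b$ entries from $\ba^\nu$. The transcript does not depend on the order, which completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof of part (i) applies to observations in $\R^d$, with a closed ball in place of $[-L,L]$ and with the same $b(J,m)$.

\item Some regularity of the kernels is needed. If $h$ maps $\R$ injectively into a set that is linearly independent over $\mathbb{Q}$, then the mean of the $h(x_i)$ determines the sample up to order, and hence its median.

\item The theorem does not extend to nested sums. Let
\[
w_i=\max\Big\{0,\ \frac12-\Big|\frac1n\sum_{j=1}^n\tanh(x_i-x_j)\Big|\Big\},\qquad T=\frac{\sum_iw_ix_i}{\sum_iw_i}.
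\]
A middle order statistic has positive weight, so $T$ is well defined and equivariant. If fewer than $n/4$ entries are replaced, every point far enough from the original sample has weight zero. Thus $T$ has breakdown point at least $1/4$. It uses $n$ inner sums, one for each observation.
\end{enumerate}
\end{remark}

\subsection{Population functionals}

For a scheme with measurable kernels, the transcript $\by(F)$ of a distribution $F$ is obtained by replacing $U_n(h;\bx)$ with $\int h\,{\rm d}F^{\otimes m}$ in \eqref{eq:transcript}. It is defined when the $J$ kernels that occur are integrable. Equivariance of a functional has the same meaning as in \eqref{eq:equivariance}. No rounding is needed here, so continuity can be dropped.

\begin{theorem}\label{thm:population}
For $J,m\geqslant1$ and $0<\varepsilon<1$, there is $N=N(J,m,\varepsilon)$ such that the following hold for every $(J,m)$-scheme with measurable kernels.
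\begin{enumerate}
\item[{\rm(i)}] For any distributions $F_1,\ldots,F_N$, there are $\nu\neq\nu'$ and mixtures $Q,Q'$ of $F_1,\ldots,F_N$ such that
\[
\by\big((1-\varepsilon)F_\nu+\varepsilon Q\big)=\by\big((1-\varepsilon)F_{\nu'}+\varepsilon Q'\big),
\]
unless one of these transcripts is undefined.
\item[{\rm(ii)}] Let $T=g\circ\by$ be equivariant, and let $F$ be any distribution. As $Q$ ranges over all distributions, $T((1-\varepsilon)F+\varepsilon Q)$ is unbounded or somewhere undefined. Thus $T$ has breakdown point zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V=\{1,\ldots,N\}$ and $\eta=\varepsilon/2$. For $z\in\cL$, put
\[
F_z\coloneqq F_1+\eta\sum_{v\in V}z(v)(F_v-F_1).
\]
Expand $\int h\,{\rm d}F_z^{\otimes m}$ in terms of the integrals $\int h\,{\rm d}(F_{v_1}\otimes\cdots\otimes F_{v_m})$, and replace by zero those that do not converge absolutely. This gives a polynomial in $z$. It equals $\int h\,{\rm d}F_z^{\otimes m}$ whenever the mixture weights of $F_z$ are nonnegative and $h$ is integrable under $F_z^{\otimes m}$.

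Apply Proposition~\ref{prop:charts} with $R=1/\eta$ and $z_\nu=(1-\eta)e_\nu/\eta$. For each of the two indices obtained, $z_\nu^*\geqslant0$ and $\|\eta z^*_\nu-(1-\eta)e_\nu\|\leqslant\eta/2$. Hence $F_{z^*_\nu}$ is a mixture of $F_1,\ldots,F_N$ that gives weight at least $1-\varepsilon$ to $F_\nu$. Its transcript, if defined, is $\by$. This proves (i).

Part (ii) follows as in Lemma~\ref{lem:equivariance}, with $F_1,\ldots,F_N$ taken to be increasing affine images of $F$.
\end{proof}

\begin{remark}
If the lifetimes are Weibull, the proof shows that contamination by finite mixtures of Weibull distributions suffices in part (ii). Part (i) also applies without equivariance. If $\log(k)$ ranges over an interval of length $H$, take $N$ equally spaced values in it. Any functional $g\circ\by$ that is defined on the contaminated distributions then has error at least $H/(2N)$ in $\log(k)$ at one of them.
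\end{remark}

%------------------------------------------------
\section{Sharp bound for single-stage estimators}
\label{sec:single}
%------------------------------------------------

We now suppose that the kernels are fixed in advance. Call a set or function \emph{tame} if it is definable in a fixed o-minimal expansion of the real field. By \citet{Wilkie1996}, this covers every finite formula in arithmetic operations, exponentials, logarithms, real powers, minima, maxima and indicators of inequalities.

We use the following properties \citep{Dries1998}. A tame family of surjections has a tame family of sections. The sets in a tame family have a uniformly bounded number of connected components. Outside a subset of lower dimension, a tame set is locally a $C^1$ manifold, and a given tame map on it is $C^1$. In addition, a nonempty bounded tame set of dimension $p$ has finite positive Hausdorff measure $\cH^p$ \citep{Yomdin2004}.

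Consider $q=(q_1,\ldots,q_J)$ with
\begin{equation}\label{eq:local}
q_j(\bx)=\sum_{I\subset\{1,\ldots,n\},\ |I|\leqslant m_j}h_{j,I}\big((x_i)_{i\in I}\big),
\qquad M\coloneqq m_1+\cdots+m_J .
\end{equation}
We assume that each $h_{j,I}$ is tame and is bounded on compact sets of tuples with distinct entries. Weighted and incomplete U-statistics have this form. The kernels $\log|x_1-x_2|$ and $|x_1-x_2|^r$ are allowed, for every real $r$.

\subsection{Upper bound}

The proof is a volume packing argument, in the spirit of the lower bounds for linear measurements in sparse recovery \citep{Foucart2010}. Linearity is replaced by the fact that a Jacobian has low degree as a function of the set of replaced entries.

\begin{theorem}\label{thm:single}
Let $q$ be as in \eqref{eq:local}, with tame kernels that are locally bounded away from ties. Every equivariant estimator $T=g\circ q$, with $g$ arbitrary, is broken down by $M$ outliers at every sample without ties. The contaminated samples can be taken without ties.
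\end{theorem}
\begin{proof}
Only samples without ties will matter, so we set each kernel equal to zero on tuples with ties. For a sample $\ba$ without ties, let $\mathcal{A}(\ba)$ be the image under $q$ of the samples without ties in $\cN_M(\ba)$.

Suppose that $\ba^1,\ldots,\ba^N$ have $nN$ distinct entries and that the sets $\mathcal{A}(\ba^\nu)$ are pairwise disjoint. It suffices to bound $N$ in terms of $n$ and $q$. The theorem then follows as in Lemma~\ref{lem:equivariance}, since small translations make the entries of the affine images distinct.

Define
\[
\Omega_L\coloneqq\{\bx\in[-L,L]^n:|x_i-x_j|\geqslant1/L\ \text{for } i\neq j\},\qquad Y_L\coloneqq q(\Omega_L).
\]
The sets $Y_L$ are bounded and tame, and they have the same dimension $p$ for all large $L$. If $p=0$, their cardinalities are uniformly bounded, and this bounds $N$. Let $p\geqslant1$, and choose a tame family of maps $\sigma_L:Y_L\to\Omega_L$ with $q(\sigma_L(y))=y$.

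For a sample $\ba$ and $S\subset\{1,\ldots,n\}$, let $\bx_S(y)$ agree with $\sigma_L(y)$ on $S$ and with $\ba$ elsewhere. Put
\[
q_S(y)\coloneqq q(\bx_S(y)),\qquad y\in Y_L .
\]
These maps form a tame family. Hence their fibers have at most $\kappa$ connected components, with $\kappa$ independent of $L$, $\ba$ and $S$.

For $\cH^p$-almost every $y$, the set $Y_L$ is a $p$-dimensional $C^1$ manifold near $y$, and all the maps $q_S$ are $C^1$ there. Write $Dq_S(y)$ as a $J\times p$ matrix in an orthonormal basis of the tangent space. Let $\omega(S)$ be the vector of its $p\times p$ minors, so that the Euclidean norm $|\omega(S)|$ is the Jacobian of $q_S$ at $y$.

By \eqref{eq:local}, row $j$ of this matrix is a polynomial of degree at most $m_j$ in the indicator vector of $S$. Therefore $\omega(S)$ has degree at most $M$, and M\"obius inversion gives
\[
\omega(\{1,\ldots,n\})=\sum_{|S'|\leqslant M}\ \sum_{S\subset S'}(-1)^{|S'\setminus S|}\,\omega(S).
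\]
For $S=\{1,\ldots,n\}$, the map $q_S$ is the identity, so the left side has norm one. Consequently,
\begin{equation}\label{eq:jacobian}
\max_{|S|\leqslant M}|\omega(S)|\geqslant c(n,M)>0 .
\end{equation}

Let $\ba\in\Omega_L$. Let $Y_L(\ba)$ be the set of $y\in Y_L$ for which every entry of $\sigma_L(y)$ is at distance at least $1/L$ from every entry of $\ba$. For such $y$ and $|S|\leqslant M$, we have $\bx_S(y)\in\Omega_L\cap\cN_M(\ba)$, and so $q_S(y)\in Y_L\cap\mathcal{A}(\ba)$.

Split $Y_L(\ba)$ according to a set $S$ that attains the maximum in \eqref{eq:jacobian}. A point with nonzero Jacobian is isolated in its fiber, so $q_S$ is at most $\kappa$-to-one on the corresponding part. The area formula gives
\begin{equation}\label{eq:volume}
\cH^p(Y_L(\ba))\leqslant C\,\cH^p(Y_L\cap\mathcal{A}(\ba)),
\end{equation}
where $C$ does not depend on $L$ or $\ba$.

Take $L$ so large that all the $\ba^\nu$ lie in $\Omega_L$ and their $nN$ entries are more than $2/L$ apart. Each $y\in Y_L$ then belongs to all but at most $n$ of the sets $Y_L(\ba^\nu)$. Summing \eqref{eq:volume} over $\nu$ and using disjointness, we obtain
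\[
(N-n)\,\cH^p(Y_L)\leqslant C\,\cH^p(Y_L).
\]
Since $0<\cH^p(Y_L)<\infty$, it follows that $N\leqslant n+C$.
\end{proof}

\begin{example}
Consider any equivariant function of the mean of $\bx$ and of $U_{n,r_1},\ldots,U_{n,r_J}$, for fixed real orders $r_j$. At every sample without ties, it is broken down by $2J+1$ outliers. To resist a fraction $\varepsilon$ of outliers, such an estimator needs at least about $\varepsilon n/2$ different orders.
\end{example}

\subsection{Attainment of the bound}

\begin{proposition}\label{prop:sharp}
Let $J,m\geqslant1$ and $n\geqslant m(mJ+J-1)$. Among the estimators of Theorem~\ref{thm:single} with $m_1=\cdots=m_J=m$, there are
\begin{enumerate}
\item[{\rm(i)}] an equivariant estimator that resists $mJ-1$ outliers at every sample;
\item[{\rm(ii)}] if $m\geqslant2$, an equivariant estimator of $\log(k)$ that resists $(m-1)J-1$ outliers at every sample without ties and, for fixed $(J,m)$, is root-$n$ consistent under the Weibull model.
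\end{enumerate}
\end{proposition}
\begin{proof}
Form $K=\lfloor n/m\rfloor$ disjoint blocks of $m$ indices, and let $W_l\geqslant0$ be a function of the observations in block $l$. Put $q_j=\sum_lW_l^j$ for $j\leqslant J$. By Newton's identities, $q$ determines the elementary symmetric polynomials $S_1,\ldots,S_J$ of $W_1,\ldots,W_K$. Let $S_0=1$. If $W_{(1)}\geqslant\cdots\geqslant W_{(K)}$ are the ordered values, then
\[
\prod_{l\leqslant j}W_{(l)}\leqslant S_j\leqslant\binom Kj\prod_{l\leqslant j}W_{(l)} .
\]
Hence, when $W_{(J)}>0$, the ratio $S_J/S_{J-1}$ equals $W_{(J)}$ up to factors bounded above and below in terms of $(K,J)$.

For (i), let $W_l$ be the least value of ${\rm e}^{x_i}$ in block $l$, and put $T=\log(S_J/S_{J-1})$. This satisfies the first identity in \eqref{eq:equivariance}. With $mJ-1$ outliers, at most $J-1$ blocks are replaced entirely, and at least $J$ blocks are untouched. Thus $W_{(J)}$ stays between the smallest and the largest original lifetime.

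For (ii), let $W_l$ be the least value of $|x_i-x_j|$ over pairs in block $l$. Under the Weibull model, $W_l$ has mean $\gamma_m/k$ for a constant $\gamma_m>0$, and it has finite variance. Define
\[
\widetilde k\coloneqq\gamma_m\,\frac{S_{J-1}/\binom K{J-1}}{S_J/\binom KJ}.
\]
Then $\log(\widetilde k)$ satisfies the second identity in \eqref{eq:equivariance}. Since $S_j/\binom Kj$ is a U-statistic in $W_1,\ldots,W_K$ with mean $(\gamma_m/k)^j$, the estimator is root-$n$ consistent. With $(m-1)J-1$ outliers, at most $J-1$ blocks keep fewer than two original entries, and at least $J$ blocks are untouched. Thus $W_{(J)}$ stays between the smallest gap and the range of the original sample.
\end{proof}

\begin{remark}\label{rem:lower}
\begin{enumerate}
\item Resistance to a fixed number of outliers costs no asymptotic efficiency. If $\widehat k$ is any consistent estimator, the median of $\widetilde k/2$, $\widehat k$ and $2\widetilde k$ equals $\widehat k$ with probability tending to one, and it stays within a factor $2$ of $\widetilde k$.

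\item The constant of Theorem~\ref{thm:main} satisfies $b(J,m)>(m-1)J$ for $m\geqslant2$. To see this, choose numbers $\xi_{j,l}$, for $j\leqslant J$ and $2\leqslant l\leqslant m$, that are linearly independent over $\mathbb{Q}$. Put
\[
h_j(x_1,\ldots,x_m)={\rm e}^{x_1}\max\Big\{0,\ \eta-\max_l|x_l-x_1-\xi_{j,l}|\Big\},\qquad T=\min_j\log U_n(h_j;\bx).
\]
No set of $(m-1)J$ numbers contains translates of all the patterns $(0,\xi_{j,2},\ldots,\xi_{j,m})$, since its differences span a space of dimension less than $(m-1)J$ over $\mathbb{Q}$. Each of the finitely many ways of assigning the roles is an inconsistent linear system, so the same holds with a small tolerance $\eta>0$.

With $(m-1)J$ outliers, there is thus a $j$ for which every tuple contributing to $U_n(h_j;\bx)$ contains an original entry. Hence $T$ is bounded above. It is bounded below if the original sample contains $(m-1)J+1$ disjoint translates of each pattern.

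\item The bound $M$ fails for multistage schemes. Let $\Sigma=\sum_iX_i$, and define
\[
G=\sum_{i=1}^n\big(\sqrt{X_i}+\sqrt{\Sigma}-\sqrt{|\Sigma-X_i|}\big)-2\sqrt{\Sigma}.
\]
Then $2\log(G)$ is equivariant and is built from a continuous $(2,1)$-scheme. Suppose that two lifetimes are replaced and the others have sum $\Sigma_0$. The two new terms, together with $-2\sqrt\Sigma$, contribute a number in $[-2\sqrt{\Sigma_0},0]$. Each other term lies in $[\sqrt{X_i},2\sqrt{X_i}]$. Hence $2\log(G)$ resists two outliers when $n\geqslant11$ and the original lifetimes lie in $[1,2]$.
\end{enumerate}
\end{remark}

%------------------------------------------------
\section{Concluding remarks}
\label{sec:conclusion}
%------------------------------------------------

We have shown that an equivariant estimator built from a fixed number of U-statistics of fixed degree, with continuous kernels, is broken down by a bounded number of outliers. This holds however the kernels are chosen from the earlier statistics. At the population level, the breakdown point is zero for all measurable kernels. For tame kernels that are fixed in advance and locally bounded away from ties, $mJ$ outliers suffice at samples without ties, and this bound is sharp when incomplete U-statistics are allowed.

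These are worst-case statements. They are compatible with the good behavior that \citet{Vila2026a} observed under particular contaminations. They show, however, that no data-driven choice of the fractional order within a continuous scheme, and no fixed number of continuous correction steps, can give an equivariant FPLD estimator a breakdown point that stays positive as $n$ grows. That requires another ingredient, such as order statistics, nested sums, or a number of statistics that increases with $n$.

Two questions are left open. The first is the order of growth of $b(J,m)$. Our proof gives no useful numerical value, while Remark~\ref{rem:lower} gives a lower bound of order $mJ$. The second is whether Theorem~\ref{thm:main} holds for tame kernels with jumps. For such kernels, we have proved only the population and single-stage versions.

\begin{thebibliography}{99}

\bibitem[Borwein and Erd\'elyi(1996)]{Borwein1996}
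Borwein, P. and Erd\'elyi, T. (1996). Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika}, 43, 413--423.

\bibitem[Boudt et al.(2011)]{Boudt2011}
Boudt, K., Caliskan, D. and Croux, C. (2011). Robust explicit estimators of Weibull parameters. \emph{Metrika}, 73, 187--209.

\bibitem[Davies and Gather(2005)]{Davies2005}
Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion). \emph{Annals of Statistics}, 33, 977--1035.

\bibitem[Donoho and Huber(1983)]{Donoho1983}
Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.

\bibitem[Foucart et al.(2010)]{Foucart2010}
Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\leqslant1$. \emph{Journal of Complexity}, 26, 629--640.

\bibitem[Hampel(1971)]{Hampel1971}
Hampel, F. R. (1971). A general qualitative definition of robustness. \emph{Annals of Mathematical Statistics}, 42, 1887--1896.

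\bibitem[Hayman(1994)]{Hayman1994}
Hayman, W. K. (1994). \emph{Multivalent Functions}, 2nd edition. Cambridge University Press.

\bibitem[Heintz(1983)]{Heintz1983}
Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24, 239--277.

\bibitem[Hosking(1990)]{Hosking1990}
Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{Journal of the Royal Statistical Society, Series B}, 52, 105--124.

\bibitem[Kane(2015)]{Kane2015}
Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Transactions of the American Mathematical Society}, 367, 6387--6414.

\bibitem[Kim et al.(2024)]{Kim2024}
Kim, H.-M., Jang, Y.-H., Arnold, B. C. and Zhao, J. (2024). New efficient estimators for the Weibull distribution. \emph{Communications in Statistics -- Theory and Methods}, 53.

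\bibitem[Labouriau(2026)]{Labouriau2026}
Labouriau, R. (2026). Weak moment methods for statistical inference: with an application to robust estimation. arXiv:2604.23619.

\bibitem[Menon(1963)]{Menon1963}
Menon, M. V. (1963). Estimation of the shape and scale parameters of the Weibull distribution. \emph{Technometrics}, 5, 175--182.

\bibitem[Rousseeuw and Croux(1993)]{Rousseeuw1993}
Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. \emph{Journal of the American Statistical Association}, 88, 1273--1283.

\bibitem[Rousseeuw and Croux(1994)]{Rousseeuw1994}
Rousseeuw, P. J. and Croux, C. (1994). The bias of $k$-step M-estimators. \emph{Statistics \& Probability Letters}, 20, 411--420.

\bibitem[Roytwarf and Yomdin(1997)]{Roytwarf1997}
Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. \emph{Annales de l'Institut Fourier}, 47, 825--858.

\bibitem[Sadani et al.(2019)]{Sadani2019}
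Sadani, S., Abdollahnezhad, K., Teimouri, M. and Ranjbar, V. (2019). A new estimator for Weibull distribution parameters: comprehensive comparative study for Weibull distribution. arXiv:1902.05658.

\bibitem[Syed et al.(2026)]{Syed2026}
Syed, A., Nambiar, A. and Siegel, J. W. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

\bibitem[van den Dries(1998)]{Dries1998}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Vila and Quintino(2026a)]{Vila2026a}
Vila, R. and Quintino, F. (2026a). Jointly optimized fractional pairwise log-difference estimators for the two-parameter Weibull distribution. arXiv:2611.39548.

\bibitem[Vila and Quintino(2026b)]{Vila2026b}
Vila, R. and Quintino, F. (2026b). A class of closed-form estimators for the Fr\'echet distribution based on logarithmic differences. arXiv:2612.10142.

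\bibitem[Wagstaff et al.(2022)]{Wagstaff2022}
Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A. and Posner, I. (2022). Universal approximation of functions on sets. \emph{Journal of Machine Learning Research}, 23. arXiv:2107.01959.

\bibitem[Wilkie(1996)]{Wilkie1996}
Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9, 1051--1094.

\bibitem[Yomdin and Comte(2004)]{Yomdin2004}
Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}

\end{document}
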